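# The Price of Belief-Free Truthfulness in Competitive Multi-armed Bandit Games: Two Players versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that share resources of unknown quality learn faster by pooling their observations, but the observations are private and the agents hold different beliefs. We study the competitive multi-armed bandit (CMAB) game of Li and Duan, with $N$ players, $K>N$ Bernoulli arms, discount factor $\rho$, and effective horizon $T=1/(1-\rho)$. A planner sees arm choices and collects unverifiable reward reports, but does not ask for priors. We require honest reporting to be exactly optimal for every vector of arm means, and hence under every private prior. The cost of this requirement changes sharply between two and three players. Fix $N$ and $K$, and suppose first that recommendations are enforced. For $N=2$, the best worst-case regret in the players' net payoffs is $\Theta(T^{2/3})$, even with bounded side payments that run no deficit. For $N\ge3$, our Jury-and-Settlement (JS) mechanism uses no money and has regret $\mathcal O(\min\{\eta^{-1}\ln T,\sqrt{T\ln T}\})$, where $\eta$ is the gap between the $N$-th and $(N+1)$-th best means. We then remove enforcement. If $N\ge3$, the $N$-th best mean is known to exceed a positive constant, and $\rho$ is close enough to one, recommendations alone make obedience and honest reporting exactly optimal after every history, with the same order of regret.

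## I. INTRODUCTION

Radio nodes that share a set of channels rarely know in advance which channels are good. Each node finds out by transmitting, and when several nodes pick the same channel only one gets through. A coordinator can prevent such collisions and speed up learning by collecting observations and recommending channels. However, it may see which channel a node uses without seeing how well that channel served it. A node with its own opinion of the channels can then ignore a recommendation, or send false feedback to obtain the channels it prefers.

Li and Duan [1] model this situation as a competitive multi-armed bandit (CMAB) game among non-myopic players with different private beliefs. They exhibit an unbounded price of anarchy when impatient players all overrate one arm, and argue from that instance that informational mechanisms cannot help. They identify strategic misreporting as the main design obstacle, and propose a mechanism that combines recommendations, side payments and a large penalty for disobedience. Their model raises a basic question. If the planner knows nothing about what the players believe, how fast can it learn from their reports?

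For obedient and honest players, logarithmic regret is classical [2]. For selfish players, Boursier and Perchet [3] obtain logarithmic regret when collisions destroy the reward. Xu et al. [4] do so when colliding players share the reward, against the benchmark of the one-shot equilibrium. Both work without a planner, and both construct $\varepsilon$-Nash equilibria. Their $\varepsilon$ is logarithmic in the horizon, which is the order of a player's entire cost of exploring. Such a guarantee allows a player to gain by avoiding its part of the exploration.

Exact incentives have been obtained in two other settings. The first assumes a common prior. It includes incentivized exploration with short-lived agents [5], [6], and a recent mechanism for long-lived agents with verifiable rewards and no collisions [7]. The second is the theory of belief-free, or ex-post, equilibria of repeated games [10]–[12]. Its folk theorems treat finitely many states and describe limiting payoffs, whereas bandit learning involves a continuum of arbitrarily close states and asks for regret rates. Learning equilibria [8], [9] also dispense with priors, but they compare average payoffs, approximately or in the limit, and so disregard sublinear gains from deviating.

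We seek exact belief-free incentives together with fast learning. This leads to two questions, each with its own difficulty.

- *Can adaptive exploration be exactly truthful under every belief?* We show that a player's reports must then have no effect on its own expected payoff. It is not enough to choose its arms from the others' reports. Its reports affect what the others sample, and so they come back to affect its own arms.
- *Can obedience be obtained without money?* A confident player may regard all exploration as waste. Moreover, unlucky data can mislead the planner, and a better-informed player must still prefer to obey.

Our main contributions are as follows. Here $T=1/(1-\rho)$, $\eta$ is the gap between the $N$-th and $(N+1)$-th best means, and $N$ and $K$ are fixed.

- *A tight $T^{2/3}$ barrier for two players.* Every belief-free truthful mechanism for two players has worst-case regret at least $T^{2/3}/32$, and this order is attainable (Theorem 1). The lower bound allows enforced recommendations and bounded side payments with no deficit, where money kept by the planner counts as lost.
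- *Logarithmic regret without money for three or more players.* With enforced recommendations, our Jury-and-Settlement (JS) mechanism is exactly truthful for all means and all discount factors, even when every report is published. Its regret is $\mathcal O(\min\{\eta^{-1}\ln T,\sqrt{T\ln T}\})$. For $\eta>0$ and large $T$, the bound has the classical centralized form, with a universal constant (Theorem 2).
- *An exact equilibrium from recommendations alone.* Suppose $N\ge3$, the value of avoiding collisions is known to exceed a positive constant, and the players are sufficiently patient. Then obedience needs no enforcement either, and the regret keeps its order (Theorem 3). Some restriction on the means is necessary (Lemma 4). To our knowledge, this is the first exact belief-free equilibrium with logarithmic regret in a multi-player bandit game.

Several ingredients have antecedents. Judging one group by the reports of others comes from impartial selection [15], [16]. Phased elimination is standard [17], and pulls serve as payment in [18]. Our punishments follow the player-specific scheme of [19], and their analysis is related to the use of potentials to study imitation [20]. A $T^{2/3}$ barrier is also known for deterministic pay-per-click auctions [13], [14], where bids are private but rewards are observed. The main new ingredient is the way in which one jury's data bound the sampling of all juries. This lets the planner cancel a player's influence on itself exactly and cheaply.

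Section II gives the model. Section III analyzes truthfulness and settles the two-player case. Sections IV and V present the JS mechanism and its self-enforcing version, and Section VI concludes. All proofs are in the Appendix.

## II. SYSTEM MODEL AND PROBLEM FORMULATIONS

### A. Competitive Learning Model with a Planner

There are $N\ge2$ players and a set $\mathbb K$ of $K>N$ arms. In each slot $t=0,1,\dots$, arm $k$ produces an independent Bernoulli reward with unknown mean $\mu_k\in(0,1)$. Each player chooses an arm. On each chosen arm, one of the players who chose it is selected uniformly at random as the winner. Only the winner receives and sees the reward. Players also see how many others chose their arm. This is the collision model of [1].

A *mechanism* is a randomized rule for a planner. At the start of a slot, the planner privately recommends an arm to each player. It then observes the choices and the winners, and may ask each winner to report its reward. It may disclose any part of what it has seen. Its rule may depend on $N,K,\rho$, but not on $\mu$, and it does not ask for the players' priors.

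An *informational* mechanism does nothing else. A mechanism *with side payments* may also make transfers. These are uniformly bounded per slot, and their discounted total paid to the players is at most zero along every history.

Our own mechanisms are informational, and they publish all recommendations, choices and reports at the end of each slot.

**TABLE I. Key notations**

| Notation | Meaning |
|---|---|
| $\rho$, $T=1/(1-\rho)$ | Discount factor and effective horizon |
| $\mu_{(k)}$ | The $k$-th largest mean |
| $\mu^*$ | Average of the $N$ largest means |
| $\Delta_k$, $\eta$ | $\Delta_k=\mu_{(N)}-\mu_{(k)}$ for $k>N$, and $\eta=\Delta_{N+1}$ |
| $\Lambda$ | $N+\ln(4KT^2)$ |
| $\mathbf 1_S$, $\lVert x\rVert$ | Indicator vector of $S\subseteq\mathbb K$, and the $\ell_1$ norm |

### B. Problem Formulations

A player's payoff is its expected $\rho$-discounted sum of rewards and transfers. A strategy is *obedient* if it follows every recommendation. It is *compliant* if it also reports honestly. Let $U_n(\mu)$ be player $n$'s payoff when all players comply. The regret is

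$$R(\mu)=NT\mu^*-\sum_{n=1}^N U_n(\mu).$$

**Definition 1 (Belief-free truthfulness).** A mechanism is *truthful* if, for every $\mu\in(0,1)^K$ and every player $n$, no obedient strategy gives player $n$ more than $U_n(\mu)$ when the others comply.

Averaging over $\mu$ shows that honesty is then optimal under any private prior. Conversely, optimality under all product Beta priors implies Definition 1, because such priors can concentrate at any $\mu$ and the payoff of a fixed strategy is continuous in $\mu$.

Definition 1 takes obedience as enforced, for example by the penalty in [1]. The next definition removes this assumption. It allows the planner to stop advising a disobedient player for a fixed number of slots.

**Definition 2 (Self-enforcement).** An informational mechanism is *self-enforcing on* $\mathcal M\subseteq(0,1)^K$ if the following holds for every $\mu\in\mathcal M$, after every history, and for every player currently being advised. Compliance maximizes that player's continuation payoff among all strategies, provided the others comply whenever they are advised. This must hold whatever an unadvised player does.

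Compliance is then sequentially rational under all beliefs supported on $\mathcal M$, including those of a player who knows $\mu$. Our guarantees concern this compliant equilibrium. We do not claim that it is unique.

## III. ANALYSIS OF BELIEF-FREE TRUTHFULNESS FOR CMAB GAMES

We first show that the players' allocations can be chosen separately, which gives a simple truthful mechanism. We then prove that its regret order cannot be improved for two players.

### A. Analysis of Feasible Allocations

Define the set of *share vectors*

$$\mathcal P=\{z\in\mathbb R^K:\ 0\le z_k\le 1/N,\ \lVert z\rVert=1\}.$$

**Lemma 1.** For any $z^1,\dots,z^N\in\mathcal P$ and any integer $\ell\ge1$, there is a random collision-free schedule of $\ell$ slots with two properties. In each slot, player $n$'s arm has distribution $z^n$. With certainty, player $n$ receives arm $k$ at least $\lfloor \ell z^n_k\rfloor$ times.

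Appendix A proves Lemma 1. Whenever we assign shares for a sampling stage, we use this schedule. In all other stages we apply the lemma with $\ell=1$, independently in each slot.

A *cross-check block* with sample size $s$ works as follows. For $Ks$ slots, every player has shares $\mathbf 1_{\mathbb K}/K$, and so pulls each arm $s$ times. For the rest of the block, player $n$ has shares $\mathbf 1_S/N$, where $S$ consists of the $N$ best arms according to the reports of player $n+1$ (cyclically). A player's reports have no effect on its own shares, because the sampling is fixed in advance.

### B. Regret Analysis for Two Players

An obedient player *pretends* $\alpha\in(0,1)^K$ if, whenever asked about arm $k$, it reports a fresh Bernoulli$(\alpha_k)$ bit.

**Lemma 2.** Consider a truthful mechanism, with or without side payments. If the means are $\mu$ and the others comply, then player $n$ obtains exactly $U_n(\mu)$ by pretending any $\alpha$.

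Appendix B proves Lemma 2. Every finite sequence of false reports could have arisen honestly, so an exactly truthful mechanism can neither reward nor punish it. Indifference about reports is therefore unavoidable.

**Theorem 1.** Let $N=2$, $K\ge3$ and $\rho\in(0,1)$. For every truthful mechanism, with or without side payments, and every $\epsilon\in(0,1/4]$, there is an instance with $\eta\ge\epsilon$ and

$$R(\mu)\ge\min\Big\{\frac{\epsilon T}{8},\ \frac1{512\,\epsilon^2}\Big\}.$$

In particular, $\sup_\mu R(\mu)\ge T^{2/3}/32$. Conversely, one infinite cross-check block with $s=\lceil T^{2/3}\rceil$ is truthful and has regret $\mathcal O(KT^{2/3})$.

Appendix C proves Theorem 1. When two players disagree, the planner cannot tell who is pretending. By Lemma 2, it must serve each player well according to the other's reports. Suppose one player says that an arm is poor, while the other finds it close to the cutoff. The first player's allocation then depends on a precise estimate of that arm. Only the second player can supply the estimate, and it cannot be assigned the arm often.

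Taking $\epsilon=T^{-1/3}/4$ also rules out any bound $\mathcal O(\eta^{-1}\ln T)$ that holds uniformly over instances.

## IV. JURY-AND-SETTLEMENT (JS) MECHANISM

Let $N\ge3$. Split the players into three *panels*, each of size at least $\lfloor N/3\rfloor$. *Jury* $j$ is a procedure run by the planner. It reads the reports of the two panels other than panel $j$, and it sets the shares of the players in panel $j$, whom we say it *serves*.

We describe the mechanism for a block of $L\le\infty$ slots, since Section V needs a finite block. Put

$$W=\sum_{t<L}\rho^t,\qquad h_p=2^{-p},\qquad s_p=\Big\lceil \frac{10\cdot4^p\Lambda}{N}\Big\rceil .$$

Let $P\ge0$ be the largest integer with $6NK\sum_{p=1}^P s_p\le W$. We omit the jury index from quantities that each jury computes for itself.

---

**Algorithm 1: JS mechanism**

Each jury starts with estimates $\nu_k=1/2$ and status *sitting*. Perform Steps 1–3 for phases $p=1,\dots,P$, and then Step 4.

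**Step 1: Requests.** Each jury lets $S$ be its $N$ highest-estimated arms, with ties broken by index. It lets $\hat g_k$ be the distance from $\nu_k$ to the midpoint of its $N$-th and $(N+1)$-th highest estimates. A sitting jury defines $A\subseteq B\subseteq E\subseteq F$ as the sets of arms with $\hat g_k$ at most

$$12h_p,\qquad 36h_p,\qquad 108h_p,\qquad 324h_p,$$

respectively. For a *hung* jury, all four sets are empty. The jury requests the arms in $B$. Let $B^*$ be the union of the three requests.

**Step 2: Sampling.** Each jury forms

$$c_p=s_p\mathbf 1_E+\frac{s_p|E|}{|E\cap S|}\mathbf 1_{S\setminus E},$$

with $c_p=0$ if $E=\emptyset$. The jury is *regular* in this phase if $B^*\subseteq E$, and it then sets $c=c_p$. Otherwise it sets $c=s_p\mathbf 1_{S\cup B^*}$.

The phase lasts $\ell_p=\lceil\max\lVert c\rVert\rceil$ slots, where the maximum is over the three juries. It is skipped if $\ell_p=0$. The players served by a jury have shares

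$$z_p=\frac1{\ell_p}\Big(c+(\ell_p-\lVert c\rVert)\frac{\mathbf 1_S}{N}\Big).$$

Let $x_p=w_pz_p$, where $w_p$ is the sum of $\rho^t$ over the phase. Set $x_p=0$ for a skipped phase.

**Step 3: Cross-examination.** For each $k\in B^*$, compute each panel's mean from its members' first $s_p$ reports on $k$ in this phase. Each jury enters its two panels' means for the arms in its own set $B$ into its *record*. If these two means differ by more than $h_p$ for some $k\in A$, the jury is hung from then on and keeps its estimates. Otherwise it replaces $\nu_k$ by their average for each $k\in A$.

**Step 4: Settlement.** A record *fits* $\lambda\in[0,1]^K$ if every entry for arm $k$ and phase $p$ is within $h_p/2$ of $\lambda_k$. It is *coherent* if it fits some $\lambda$. Using its sets from phase $p$, each jury computes

$$\bar\ell_p=Ns_p\Big(3+\frac{|F\setminus S|}{\max\{1,|B\cap S|\}}\Big),$$

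$$V_p=\begin{cases}c_p+\bar\ell_p\mathbf 1_S/N, & \text{if its record is coherent},\\ c_p+Ks_p\mathbf 1_S+s_p(\mathbf 1_{\mathbb K}+\mathbf 1_S), &\text{otherwise}.\end{cases}$$

Let $S^{\rm fin}$ be its $N$ highest-estimated arms after phase $P$. Define the *entitlement*

$$X=\sum_{p}V_p+\Big(W-\sum_p\lVert V_p\rVert\Big)\frac{\mathbf 1_{S^{\rm fin}}}{N}. \tag{1}$$

For the rest of the block, the players it serves have shares

$$y=\frac{X-\sum_p x_p}{W-\sum_p w_p}. \tag{2}$$

---

Every request is served, so a jury's record depends only on the reports of its own two panels. The same is true of the entitlement (1). A player can still change the length of a phase, and hence the arms it receives while the planner is learning. Step 4 cancels this effect by subtracting the shares already given.

For the subtraction to be feasible, $V_p$ must cover anything that the player's reports could have caused. For the regret to be small, $V_p$ must be little more than the necessary exploration. The next lemma reconciles these demands.

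**Lemma 3.** Suppose the players obey and report arbitrarily. If a jury's record is coherent, then that jury is regular in every phase, and $\ell_p\le\bar\ell_p$ for every $p$.

Appendix D proves Lemma 3. This is where the third panel is used: any two juries have a panel in common. Each jury also requests more arms than it updates. A coherent record therefore contains one of the two means behind every update that any jury makes. The remaining panel can hang another jury or shift its estimates slightly, but it cannot make that jury request a clearly poor arm.

**Proposition 1.** Suppose the players obey. For all reports, Algorithm 1 is well defined and its share vectors lie in $\mathcal P$. A player's payoff in the block is $\mathbb E[X]\cdot\mu$, where $X$ is computed by the jury serving it. After any obedient history, if the others report honestly from then on, the player's further reports affect neither its continuation payoff nor the distribution of that jury's record.

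Appendix E proves Proposition 1. We can now state our main result.

**Theorem 2.** Let $K>N\ge3$ and $\rho\in(0,1)$. The JS mechanism with $L=\infty$ is informational and truthful. There is a universal constant $C$ such that, for every $\mu$,

$$R(\mu)\le CN\sqrt{K\Lambda T}.$$

If $\eta>0$ and $T\ge CK\Lambda/\eta^2$, then also

$$R(\mu)\le C\Lambda\sum_{k>N}\frac1{\Delta_k}.$$

Appendix F proves Theorem 2. Together, the two bounds give $R=\mathcal O(\min\{\eta^{-1}\ln T,\sqrt{T\ln T}\})$ for fixed $N$ and $K$. For means bounded away from $0$ and $1$, $\sum_{k>N}\Delta_k^{-1}\ln T$ is the order of the optimal horizon-$T$ regret of a centralized learner that sees every reward [2].

## V. SELF-ENFORCING JS MECHANISM

We now let the players disobey. The possible means must then be restricted in some way.

**Lemma 4.** For any $K>N\ge2$ and $\rho\in(0,1)$, no informational mechanism is self-enforcing on all of $(0,1)^K$.

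Appendix G proves Lemma 4. The obstruction arises when only one arm has appreciable value, so that the players gain almost nothing from coordination. To measure that gain, let

$$v(\mu)=\max_{\xi}\frac1N\sum_k\mu_k\big(1-(1-\xi_k)^N\big),$$

where $\xi$ ranges over distributions on $\mathbb K$. This is the best per-player reward when all players draw their arms independently from one distribution. Define

$$\mathcal M_\gamma=\{\mu\in(0,1)^K:\ \mu^*-v(\mu)\ge\gamma\}.$$

Two independent draws coincide with probability at least $1/K$, and then at most $N-1$ arms are used. Hence $\mu^*-v(\mu)\ge\mu_{(N)}/(NK)$. In particular, $\mathcal M_\gamma$ contains every instance with $\mu_{(N)}\ge NK\gamma$.

The planner can hold an offender near $v(\mu)$ without knowing $\mu$. In the *imitation punishment* with rate $\kappa\in(0,1)$, the offender is unadvised. Each other player is privately recommended an independent draw from $\xi^t$. The distribution $\xi^0$ is uniform, and

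$$\xi^{t+1}=(1-\kappa)\xi^t+\kappa\mathbf 1_{\{a_t\}},$$

where $a_t$ is the offender's choice.

**Lemma 5.** If the others obey, then for every $\mu$ and every strategy of the offender, its payoff in $D$ slots of imitation punishment is at most

$$\Big(v(\mu)+\frac{N\kappa}2\Big)\sum_{t<D}\rho^t+\frac1\kappa.$$

Appendix H proves Lemma 5. Given $\gamma\in(0,1)$, set

$$D=\Big\lfloor\frac{\gamma^2T}{16K}\Big\rfloor,\quad L=\Big\lfloor\frac{\gamma D}{16}\Big\rfloor,\quad \kappa=\frac{\gamma}{2N},\quad\delta=\frac{\gamma^2}{40},\quad s=\Big\lceil\frac{\Lambda}{\delta^2}\Big\rceil .$$

---

**Algorithm 2: Self-enforcing JS mechanism**

All blocks have $L$ slots, and all cross-check blocks have sample size $s$.

**Step 1: Learning.** Run one JS block. Each player's *default* is the set $S^{\rm fin}$ of the jury serving it.

**Step 2: Checking.** Repeat cross-check blocks forever, with one change. In each block, player $n$ uses its default unless player $n+1$'s new estimates put the default's average more than $2\delta$ below that of the best $N$ arms.

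**Step 3: Punishment.** Whenever an advised player $d$ disobeys, abandon the current step and run the imitation punishment against $d$ for $D$ slots. If several players disobey, take the lowest index. Collect no reports in the slot of the offence or during the punishment. Then go to Step 4.

**Step 4: Probation of $d$.** Repeat blocks forever. Independently, each is an ordinary cross-check block with probability $1-\gamma/4$, and a *levy block* otherwise. In each slot of a levy block, the players other than $d$ receive distinct uniformly random arms, and $d$ is sent to join one of them chosen uniformly.

---

Step 2 ensures that an error in the first block is soon corrected, so even a player who knows of the error prefers to wait. Step 4 gives the punishers a reason to carry out Step 3.

**Theorem 3.** Let $K>N\ge3$ and $\gamma\in(0,1)$. There is a constant $C'$, depending only on $N,K,\gamma$, such that the following holds for $T\ge C'$. Algorithm 2 is truthful and is self-enforcing on $\mathcal M_\gamma$. For every $\mu$, its regret is at most $C'\sqrt{T\ln T}$. If $\eta>0$ and $T\ge C'\eta^{-2}\ln T$, then

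$$R(\mu)\le C\Lambda\sum_{k>N}\frac1{\Delta_k}+C'\ln T.$$

Appendix I proves Theorem 3. On $\mathcal M_\gamma$, the ratio of the full-information optimum to the equilibrium welfare is therefore $1+\mathcal O(\sqrt{\ln T/T})$. This holds however mistaken the players' beliefs on $\mathcal M_\gamma$ are. It does not contradict the negative example in [1], which takes $\rho\to0$.

## VI. CONCLUSION

We have studied how much exact, belief-free truthfulness slows learning in CMAB games. With two players, the optimal worst-case regret is of order $T^{2/3}$, and bounded side payments without a deficit do not improve it. With three or more players, overlapping juries and a settlement in pulls give logarithmic regret without money. If those players are also patient and coordination has a known positive value, recommendations alone sustain the outcome.

Our mechanisms rely on a planner that observes arm choices. It remains open whether an exact equilibrium with logarithmic regret exists when players can monitor and signal only through collisions. We have also not determined the best constant in front of $\ln T$.

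## APPENDIX

We use the convex cone

$$\mathcal C=\{x\ge0:\ x_k\le\lVert x\rVert/N\text{ for all }k\}$$

of nonnegative multiples of share vectors. It contains $\mathbf 1_Q$ whenever $|Q|\ge N$. For $x\in\mathcal C$, let $\operatorname{loss}(x)=\lVert x\rVert\mu^*-x\cdot\mu$. This function is additive and positively homogeneous, and $0\le\operatorname{loss}(x)\le\lVert x\rVert$.

### A. Proof of Lemma 1

Consider the $N\times K$ matrices with row sums $\ell$, column sums at most $\ell$, and entries at least $\lfloor\ell z_k^n\rfloor$. This polytope contains $(\ell z^n_k)$. Its vertices are integral, since the incidence matrix of a bipartite graph is totally unimodular [21]. We can therefore draw an integral matrix in it with mean $(\ell z^n_k)$.

View that matrix as a bipartite multigraph between players and arms. By König's theorem, the edges of a bipartite multigraph of maximum degree $\ell$ split into $\ell$ matchings [21]. Each player has degree $\ell$, so each matching covers every player. Use the matchings in uniformly random order. ∎

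### B. Proof of Lemma 2

For a fixed binary array $\omega=(\omega_{k,t})$, let $f(\omega)$ be player $n$'s payoff from obeying and reporting $\omega_{k,t}$ when asked about arm $k$ in slot $t$. Truthfulness gives $f(\omega)\le U_n(\mu)$.

Draw the $\omega_{k,t}$ independently with means $\mu_k$. The planner's transcript then has the same distribution as under honest reporting. The payoff depends only on this distribution, since a win at arm $k$ is worth $\mu_k$ in expectation. Hence $\mathbb E f(\omega)=U_n(\mu)$.

Arrays that agree up to slot $t$ give payoffs within $\mathcal O(\rho^t)$ of each other. If $f(\omega)<U_n(\mu)$ for some $\omega$, the same would hold for all arrays sharing a long enough prefix with it. That prefix has positive probability, a contradiction. Thus $f$ is constant. Pretending $\alpha$ is a mixture over arrays. ∎

### C. Proof of Theorem 1

*Lower bound.* Let all arms after the third have mean $1/4$. On the first three arms, set

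$$\alpha=(\tfrac34,\tfrac12,\tfrac14),\qquad \beta^\pm=(\tfrac34,\tfrac12,\tfrac12\pm\epsilon).$$

All three instances have $\eta\ge\epsilon$. Let $R$ be the largest of their regrets.

Fix $\beta\in\{\beta^+,\beta^-\}$, and consider the transcript when player 1's reports follow $\alpha$ and player 2's follow $\beta$. Its distribution arises in two ways:

- the means are $\beta$ and player 1 pretends $\alpha$;
- the means are $\alpha$ and player 2 pretends $\beta$.

Let $x^1,x^2$ be the players' expected discounted vectors of wins. Lemma 2 and the absence of a deficit give

$$U_1(\beta)+U_2(\alpha)\le\beta\cdot x^1+\alpha\cdot x^2 .$$

The same holds with the players exchanged. Let $Q^\pm$ be the experiment in which a fair coin selects who reports according to $\alpha$, while the other player reports according to $\beta^\pm$. Let $a^\pm$ and $b^\pm$ be the expected discounted wins of the $\alpha$-reporter and the $\beta^\pm$-reporter. Averaging the two inequalities yields

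$$\frac12\sum_{n=1}^2\big(U_n(\alpha)+U_n(\beta^\pm)\big)\le\beta^\pm\cdot a^\pm+\alpha\cdot b^\pm\le\frac{5T}4\pm\epsilon a_3^\pm-\frac{b_3^\pm}4 .$$

For the last inequality, at most one player wins arm 1 in a slot, and every arm other than 1 and 3 is worth at most $1/2$.

The left side is at least $5T/4-R$ for $\beta^-$, and at least $5T/4+\epsilon T/2-R$ for $\beta^+$. Therefore

$$a_3^-\le R/\epsilon,\qquad b_3^-\le4R,\qquad a_3^+\ge T/2-R/\epsilon. \tag{3}$$

Stop each experiment after an independent slot $\tau$ with $\Pr(\tau=t)=(1-\rho)\rho^t$. The probability that the $\alpha$-reporter wins arm 3 in slot $\tau$ is $a_3^\pm/T$. The experiments differ only in the other player's reports on arm 3. Since $\Pr(\tau\ge t)=\rho^t$, the chain rule bounds the relative entropy of the stopped $Q^-$ with respect to the stopped $Q^+$ by

$$b_3^-\cdot2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2b_3^-\le64\epsilon^2R .$$

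Pinsker's inequality and (3) now give

$$\frac12-\frac{2R}{\epsilon T}\le\sqrt{32\epsilon^2R}.$$

This is false if both $R<\epsilon T/8$ and $R<1/(512\epsilon^2)$. Taking $\epsilon=T^{-1/3}/4$ gives $R\ge T^{2/3}/32$.

*Upper bound.* With $s$ samples per arm, the sub-Gaussian maximal inequality bounds the expected largest estimation error by $\sqrt{\ln(2K)/(2s)}$. A player's per-slot loss after sampling is at most twice that error. Hence $R\le2Ks+2T\sqrt{2\ln(2K)/s}$. ∎

### D. Proof of Lemma 3

Let the record of jury $j$ fit $\lambda$. Let $S_\lambda$ be a set of $N$ arms with the largest entries of $\lambda$. Let $\theta$ be the midpoint of its $N$-th and $(N+1)$-th largest entries, and put $g_k=|\lambda_k-\theta|$. Call an estimate $\nu$ *$h$-close* if

$$|\nu_k-\lambda_k|\le\max\{h,g_k/4\}\quad\text{for all }k.$$

*Close estimates give nested sets.* Let $\nu$ be $h$-close, with midpoint $\hat\theta$. Both maps $u\mapsto u\pm\max\{h,|u-\theta|/4\}$ are increasing, so the closeness bounds pass to order statistics. The $N$-th and $(N+1)$-th largest entries of $\lambda$ are both at distance $\min_kg_k$ from $\theta$. Hence $|\hat\theta-\theta|\le\max\{h,g_k/4\}$ for every $k$, and

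$$|(\nu_k-\hat\theta)-(\lambda_k-\theta)|\le\max\{2h,g_k/2\}.$$

This has three consequences:

- An arm with $g_k>2h$ belongs to $S$ if and only if it belongs to $S_\lambda$.
- For $u\ge4h$, $g_k\le u$ implies $\hat g_k\le3u/2$.
- For $u\ge4h$, $\hat g_k\le u$ implies $g_k\le2u$.

Take $h=h_{p-1}=2h_p$ and write $Z(u)=\{k:g_k\le uh_p\}$. Every sitting jury whose estimate is $h_{p-1}$-close at the start of phase $p$ satisfies

$$\begin{gathered}S\,\triangle\,S_\lambda\subseteq Z(4),\\ Z(8)\subseteq A\subseteq Z(24)\subseteq B\subseteq Z(72)\subseteq E\subseteq Z(216)\subseteq F\subseteq Z(648).\end{gathered} \tag{4}$$

*All sitting juries stay close.* We show by induction that, after phase $p$, jury $j$ is sitting and every sitting jury is $h_p$-close. This holds initially because $h_0=1$.

Assume it holds after phase $p-1$. Jury $j$ does not become hung in phase $p$, since both of its entries for an arm $k$ are within $h_p/2$ of $\lambda_k$. Consider any jury still sitting after phase $p$, and mark its sets with primes. Unprimed sets belong to jury $j$.

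By (4), $A'\subseteq Z(24)\subseteq B$. The two juries share a panel. For $k\in A'$, that panel's mean is in the record of jury $j$, so it is within $h_p/2$ of $\lambda_k$. The other mean used by the primed jury is within $h_p$ of it. Their average is therefore within $h_p$ of $\lambda_k$.

For $k\notin A'$, (4) gives $g_k>8h_p$. The unchanged error is at most $\max\{2h_p,g_k/4\}=g_k/4$. This completes the induction.

*Regularity.* Hung juries request nothing. Thus (4) gives $B^*\subseteq Z(72)\subseteq E$, and jury $j$ is regular.

*Length.* Put $f=|F\setminus S|$ and $q=\max\{1,|B\cap S|\}\le N$.

Consider a regular jury with $E'\ne\emptyset$. It is sitting, so $B\subseteq E'\subseteq F$. The sets $S$ and $S'$ have equal size and agree outside $Z(4)\subseteq E'$. Hence $|E'\cap S'|=|E'\cap S|$. This number is at least $|B\cap S|$. It is also positive, because the jury's $N$-th ranked arm minimizes its $\hat g_k$. Therefore

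$$\lVert c'\rVert=Ns_p\frac{|E'|}{|E'\cap S|}\le Ns_p\Big(1+\frac fq\Big).$$

For an irregular jury, $B^*\subseteq F$ gives

$$\lVert c'\rVert\le s_p(2N+f)\le Ns_p(2+f/q).$$

Rounding up adds less than $1\le Ns_p$, so $\ell_p\le\bar\ell_p$. ∎

### E. Proof of Proposition 1

*Sampling.* A nonempty $E$ contains the jury's $N$-th ranked arm, so $c_p$ is well defined. Its norm is $Ns_p|E|/|E\cap S|$, which shows that $c_p\in\mathcal C$. The irregular vector also lies in $\mathcal C$. Hence $z_p\in\mathcal P$.

Both choices of $c$ have $c_k\ge s_p$ on $B^*$. By Lemma 1, every player pulls every requested arm at least $s_p$ times.

*Settlement.* Each of $\lVert c_p\rVert$, $\ell_p$ and $\bar\ell_p$ is at most $NKs_p$. For the last of these, use $|F\setminus S|\le K-N$ and $N\ge3$. Thus $\lVert V_p\rVert\le3NKs_p$, and the definition of $P$ gives

$$\sum_p\lVert V_p\rVert\le W/2,\qquad \sum_p\ell_p\le W/6<L.$$

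We claim that $V_p-x_p\in\mathcal C$. This is clear for a skipped phase. Otherwise, since $w_p\le\ell_p$, it suffices to show that $V_p-\ell_pz_p\in\mathcal C$.

- If the record is coherent, Lemma 3 shows that this difference is a nonnegative multiple of $\mathbf 1_S$.
- If the record is incoherent and the jury is regular, the difference is such a multiple plus $s_p(\mathbf 1_{\mathbb K}+\mathbf 1_S)$.
- If the jury is irregular, its record is incoherent by Lemma 3. The difference is then such a multiple plus $c_p+s_p\mathbf 1_{S\cup(\mathbb K\setminus B^*)}$.

All these vectors lie in $\mathcal C$. It follows that $X-\sum_px_p\in\mathcal C$. Its norm is $W-\sum_pw_p>0$, so $y\in\mathcal P$.

*Payoffs.* Given the history at the start of phase $p$, a player's expected discounted reward in that phase is $x_p\cdot\mu$. Given the history at the start of Step 4, its expected remaining reward is $(X-\sum_px_p)\cdot\mu$. The total is $\mathbb E[X]\cdot\mu$.

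*Incentives.* Draw in advance the first $s_p$ rewards for each player, arm and phase. Fix a history and suppose that the other players report honestly from then on. The jury serving our player bases its requests only on its own record, and those requests are always served. By induction on phases, its final record is a function of the past and of the pre-drawn rewards of the other two panels. It does not depend on our player's further reports. The record determines $X$ and $S^{\rm fin}$.

Suppose the history ends during phase $p$. The player's remaining payoff, discounted to the start of the block, is its reward from the rest of the already drawn schedule, plus

$$\Big(\mathbb E[X\mid\text{history}]-\sum_{p'\le p}x_{p'}\Big)\cdot\mu .$$

Neither term depends on its further reports. During Step 4, reports are not used. ∎

### F. Proof of Theorem 2

Truthfulness follows from Proposition 1. We bound a player's regret $\mathbb E\operatorname{loss}(X)$ in a block of any length.

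Each panel has at least $\lfloor N/3\rfloor\ge N/5$ members. A pre-drawn panel mean in phase $p$ therefore uses at least $2\cdot4^p\Lambda$ samples. By Hoeffding's inequality, its error exceeds $h_p/2$ with probability at most $2e^{-\Lambda}$. Since $P\le W\le T$, a given jury's record fails to fit $\mu$ with probability at most $4KPe^{-\Lambda}\le1/T$. This event contributes at most $1$ to the player's regret.

Otherwise, the record is coherent and Appendix D applies with $\lambda=\mu$. For $x\in\mathcal C$,

$$\operatorname{loss}(x)=\sum_{k\in S_\mu}\Big(\frac{\lVert x\rVert}N-x_k\Big)g_k+\sum_{k\notin S_\mu}x_kg_k. \tag{5}$$

The coefficients in the two sums are nonnegative and have equal totals. In phase $p$, let $b_p=|Z(648)\setminus S_\mu|$.

For $x=c_p$, all nonzero terms of (5) belong to arms in $E\subseteq Z(216)$. The coefficients in each sum total $s_p|E\setminus S_\mu|\le s_pb_p$. Hence $\operatorname{loss}(c_p)\le432h_ps_pb_p$.

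Next let $d_p=|S\setminus S_\mu|$, and take $f,q$ as in Appendix D. By (4),

$$\operatorname{loss}(\mathbf 1_S)\le8h_pd_p,\qquad d_p\le\min\{b_p,q\},\qquad f=|F\setminus S_\mu|\le b_p.$$

Thus

$$\operatorname{loss}(\bar\ell_p\mathbf 1_S/N)\le8h_ps_pd_p(3+f/q)\le32h_ps_pb_p.$$

The final estimate is $h_P$-close, so $S^{\rm fin}$ and $S_\mu$ differ only in arms with $g_k\le2h_P$. Every arm has $g_k\ge\eta/2$. Therefore

$$\operatorname{loss}(\mathbf 1_{S^{\rm fin}}/N)\le4h_P\,\mathbb 1\{\eta\le4h_P\}. \tag{6}$$

Since $\Lambda\ge N$, we have $Ns_p\le11\cdot4^p\Lambda$. Summing over players, the regret in the block is at most

$$N+5104\,\Lambda\sum_{p=1}^P2^pb_p+4NWh_P\,\mathbb 1\{\eta\le4h_P\}. \tag{7}$$

If $P\ge1$, its definition gives $60K\Lambda4^P\le W$. Its maximality gives $W<352K\Lambda4^P$ in all cases. Hence

$$\sum_{p=1}^P2^pb_p\le2K\sqrt{\frac{W}{60K\Lambda}},\qquad h_P<\sqrt{\frac{352K\Lambda}{W}}. \tag{8}$$

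So (7) is at most $CN\sqrt{K\Lambda W}$.

Finally, suppose $\eta>0$. The arm of rank $k>N$ is at distance at least $\Delta_k/2$ from $\theta$, so it counts in $b_p$ only if $2^p\le1296/\Delta_k$. Therefore

$$\sum_p2^pb_p\le2592\sum_{k>N}\frac1{\Delta_k}.$$

By (8), the last term of (7) vanishes when $W\ge5632K\Lambda/\eta^2$. The term $N$ is at most $\Lambda/\eta$. Setting $W=T$ completes the proof. ∎

### G. Proof of Lemma 4

Payoffs of fixed strategies are uniform limits of polynomials in $\mu$. The equilibrium inequalities at the initial history therefore extend to $\mu=\mathbf 1_{\{k\}}$, where the total payoff is at most $T$.

By always choosing arm $k$, a player obtains at least $T/N$. It obtains strictly more if some other player's first recommendation differs from $k$ with positive probability. Thus all first recommendations must equal $k$ almost surely. This must hold for every $k$, although their distribution does not depend on $\mu$, which is impossible. ∎

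### H. Proof of Lemma 5

If each other player chooses an arm independently with probability $u$, the offender wins that arm, on choosing it, with probability

$$\varphi(u)=\int_0^1(1-uw)^{N-1}\,dw .$$

We have $u\varphi(u)=(1-(1-u)^N)/N$ and $|\varphi'|\le N/2$. Define

$$\Phi(\xi)=\sum_k\mu_k\int_0^{\xi_k}\varphi(u)\,du\in[0,1].$$

Then $\nabla\Phi(\xi)\cdot\xi\le v(\mu)$. The squared Euclidean length of $\xi^{t+1}-\xi^t$ is at most $2\kappa^2$, so Taylor's theorem gives

$$\Phi(\xi^{t+1})-\Phi(\xi^t)\ge\kappa\big(\mu_{a_t}\varphi(\xi^t_{a_t})-v(\mu)\big)-\frac{N\kappa^2}2 .$$

The offender does not see the current recommendations, so $\mu_{a_t}\varphi(\xi^t_{a_t})$ is its conditional expected reward. Multiply by $\rho^t/\kappa$ and sum over $t<D$. Summation by parts and $0\le\Phi\le1$ give

$$\sum_{t<D}\rho^t\big(\Phi(\xi^{t+1})-\Phi(\xi^t)\big)\le1 .$$

Taking expectations proves the bound. ∎

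### I. Proof of Theorem 3

For integers $0\le m\le T$, we have $m/2\le\sum_{t<m}\rho^t\le m$. With $N,K,\gamma$ fixed, $D$, $L$ and $W$ are therefore $\Theta(T)$, while $s=\mathcal O(\ln T)$. Take $T$ large enough that

$$\frac{Ks}W+\frac1T\le\delta,\qquad 1+\frac{2N}\gamma\le\frac{\gamma D}{16}. \tag{9}$$

*Value of a cross-check block.* By Hoeffding's inequality, all of a player's estimates are within $\delta$ of the means, except with probability at most $1/T$. On this event, the set selected from those estimates has average at least $\mu^*-4\delta$, with or without a default. If there is a default, the selected set is at least as good as it.

By (9), a player's expected reward in such a block, divided by $W$, therefore lies in $[\mu^*-\gamma^2/8,\ \mu^*]$. This holds for every default.

*Reports.* By Proposition 1, an obedient player's reports affect neither its continuation payoff in Step 1 nor the distribution of its default. In a cross-check block, its shares depend only on its default and on another player's fresh samples. Levy blocks use no reports, and punishments collect none. So, after any history, all obedient strategies of an advised player give the same payoff. In particular, the mechanism is truthful.

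*Value of obeying.* Fix $\mu\in\mathcal M_\gamma$ and a player $n$. Let $\bar\mu$ be the average of all $K$ means. Then $\mu^*\ge\gamma$ and $\gamma/K\le\bar\mu\le\mu^*$. Let $u$ be the player's expected reward in an ordinary cross-check block, divided by $W$.

In a levy slot, the player on probation earns $\bar\mu/2$. Every other player earns $\bar\mu\big(1-\frac1{2(N-1)}\big)\ge3\bar\mu/4$. At the start of a block in its own probation, player $n$ thus has value

$$\underline U=T\Big[\Big(1-\frac\gamma4\Big)u+\frac{\gamma\bar\mu}8\Big].$$

The bounds on $u$, together with $\mu^*\ge v(\mu)+\gamma$, imply

$$T\Big(v(\mu)+\frac\gamma2\Big)\le\underline U\le T\Big(\mu^*-\frac{\gamma^2}8\Big). \tag{10}$$

At the start of a block in another player's probation, its value is at least $\underline U+T\gamma\bar\mu/16\ge\underline U+D$. At the start of a block in Step 2, its value is at least $\underline U$ by (10).

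Rewards are nonnegative and all values are at most $T$, so a delay of $m$ slots reduces a value by at most $m$. Outside a punishment, the next block starts within $L$ slots. During another player's punishment, that player's probation starts within $D$ slots. Consequently, whenever player $n$ is advised, compliance gives it at least

$$\underline U-L. \tag{11}$$

This holds whatever the history, the current recommendation, or the behavior of an unadvised player.

*Value of disobeying.* Suppose player $n$ disobeys now, acts arbitrarily during its punishment, and obeys afterwards. Let $W_D=\sum_{t<D}\rho^t\ge D/2$. By Lemma 5, its payoff is at most

$$1+\Big(v(\mu)+\frac\gamma4\Big)W_D+\frac{2N}\gamma+\rho^D\underline U .$$

Since $\rho^D=1-W_D/T$, (10) and (9) bound this by

$$\underline U+1+\frac{2N}\gamma-\frac{\gamma D}8\le\underline U-\frac{\gamma D}{16}\le\underline U-L .$$

By (11), this deviation is unprofitable.

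Now take any strategy that obeys after some fixed slot. Working backwards from that slot, replace each disobedience by compliance from that point on. No replacement lowers the payoff, and the resulting strategy is obedient. By discounting, the payoff of an arbitrary strategy is a limit of payoffs of strategies that eventually obey. This proves self-enforcement on $\mathcal M_\gamma$.

*Regret.* Under compliance, only Steps 1 and 2 occur. The regret in Step 1 is bounded by (7). In Step 2, each player incurs three losses:

- Sampling costs at most $KsT/W$ in total.
- Inaccurate cross-check estimates cost at most $1$.
- Otherwise, the per-slot loss is at most that of the default. By (6) and the failure probability in Appendix F, its expectation is at most $1/T+4h_P\mathbb 1\{\eta\le4h_P\}$.

Step 2 therefore adds at most

$$N\Big(\frac{KsT}W+2\Big)+4NTh_P\,\mathbb 1\{\eta\le4h_P\}.$$

The first term is $\mathcal O(\ln T)$. By (8), $h_P=\mathcal O(\sqrt{\ln T/T})$. The second term is thus $\mathcal O(\sqrt{T\ln T})$, and it vanishes when $T\ge C'\eta^{-2}\ln T$ for $C'$ large enough. Adding the bounds on (7) from Appendix F gives both claims. ∎
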